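# A SHORT PROOF OF THE ORACLE PROPERTY FOR PENALIZED REGRESSION WITH MULTIVARIATE OUTCOMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the main theorem of Sofer, Dicker and Lin (2014) on the consistency, sparsistency and asymptotic normality of concave penalized multivariate regression with a working precision matrix. We use their assumptions on the dimension ($p/n\to0$), the eigenvalues, the covariates and the smallest signal, together with weaker assumptions on the penalty. The proof consists of one deterministic lemma, one variance bound and Lyapunov's theorem. The original penalty conditions turn out to contradict one another, whereas ours are met by SCAD. For normality we assume a Lyapunov condition, which follows from the original conditions when the number of outcomes is bounded or grows slowly enough. An example shows that, under our penalty conditions and coordinatewise moment bounds, this growth restriction is sharp.

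*Key words and phrases:* Concave penalty, consistency, efficiency, model selection, multiple outcomes, oracle estimator.

## 1. Introduction

Many studies record a large number of correlated outcomes on each subject, such as the expression levels of the genes in a pathway, and ask which outcomes depend on which covariates. The correlation is rarely known, so a selection method should remain valid when it is misspecified. Sofer, Dicker and Lin (2014), henceforth SDL, proposed penalized least squares with a working precision matrix for this purpose. Their Theorem 1 states that the estimator is consistent, selects the true model and is asymptotically normal when the number of coefficients grows more slowly than the sample size.

Oracle properties for a single outcome have been studied at length. Fan and Li (2001) and Fan and Peng (2004) constructed a local optimum near the true parameter and analyzed it by Taylor expansion, and Dicker, Huang and Lin (2013) treated the SELO penalty. Global minimizers have required more work. For SCAD, Huang and Xie (2007) first obtained a crude rate and then sharpened it by decomposing the parameter space into shells. Kim, Choi and Oh (2008) showed that the oracle estimator is asymptotically the global SCAD solution when $p\le n$. Kim and Kwon (2012) and Zhang and Zhang (2012) studied uniqueness and global optimality for wider classes of penalties.

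We prove SDL's theorem by bounding the loss of penalty on each nonzero coefficient by a linear term plus a small quadratic term. The squared error absorbs the quadratic term, so one comparison with the true parameter gives the final rate for every global minimizer. The score equation then gives both the support and the distance to the oracle estimator. There is no separate construction of a local minimum, no preliminary rate, no decomposition into shells, no second derivative of the penalty and no union bound over coordinates.

The ingredients have precedents. The comparison with the true parameter is standard, and Huang and Xie (2007) is the closest argument we know. Coordinatewise comparisons of penalty and squared error appear in Kim, Choi and Oh (2008) and Zhang and Zhang (2012). The use of the score equation for sparsity goes back to Fan and Li (2001), and our reduction to ordinary least squares is an observation of Zellner (1962). Our contribution is the short route through these ideas for a general concave penalty. SDL's own proof is on pages S4–S8 of their supplement. We have not examined it, so our comparison of methods is with the other works above.

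Two points about the hypotheses need care. First, SDL's penalty conditions cannot all hold, so their theorem as printed is vacuously true. Our proof makes no use of this: we work under consequences of those conditions that can be satisfied. Second, once the conditions are repaired in this way, coordinatewise moment bounds give normality only if the number of outcomes does not grow too fast. We give the sharp restriction.

Section 2 sets up the model. Section 3 states the results and relates them to the original theorem, and Section 4 discusses their scope. All proofs are in the Appendix, where Sections A.1 and A.2 contain the whole proof of the main theorem.

## 2. The Model

For subjects $i=1,\dots,n$, let
$$
y_i=X_i\beta^*+\epsilon_i,\qquad X_i=x_i^T\otimes I_m ,
$$
where $y_i\in\mathbb R^m$, the covariates $x_i\in\mathbb R^{p_0}$ are nonrandom, and $\beta^*\in\mathbb R^p$ with $p=mp_0$. The errors are iid with mean zero and covariance $\Sigma_m=\Omega_m^{-1}$. Stacking the subjects gives $Y=X\beta^*+\epsilon$. For a symmetric positive definite working precision matrix $\Lambda_m$, put $\Lambda=I_n\otimes\Lambda_m$, and define $\Sigma$ and $\Omega$ likewise. The objective function is
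$$
Q(\beta)=\frac1n(Y-X\beta)^T\Lambda(Y-X\beta)+2\sum_{j=1}^pP_\lambda(|\beta_j|).
$$

Throughout, $P_\lambda:[0,\infty)\to[0,\infty)$ is concave, differentiable on $(0,\infty)$, and zero at zero. Consequently $P_\lambda'$ is nonnegative and nonincreasing, and $P_\lambda(t)/t$ is nonincreasing. The dimensions, the parameters, the penalty and the error distribution may all depend on $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\succeq$ for the positive semidefinite order.

Let $A=\{j:\beta_j^*\ne0\}$ be the true model, and put
$$
s=|A|,\qquad \rho=\min_{j\in A}|\beta_j^*|,\qquad r=\sqrt{p/n}.
$$
We take $A$ to be nonempty; otherwise the terms involving $A$ are simply absent. The oracle estimator $\tilde\beta$ vanishes outside $A$ and is given on $A$ by
$$
\tilde\beta_A=WY,\qquad W=(X_A^T\Lambda X_A)^{-1}X_A^T\Lambda .
$$
Its covariance is the sandwich matrix $\check\Upsilon=W\Sigma W^T$. When $\Lambda=\Omega$ this reduces to $\Upsilon=(X_A^T\Omega X_A)^{-1}$.

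## 3. Asymptotic Results When $p<n$

### 3.1. Consistency, sparsistency and normality

Conditions (C1)–(C4) are those of SDL. Conditions (D5)–(D8) take the place of their (C5)–(C8).

(C1) $p/n\to0$.

(C2) The eigenvalues of $\Lambda_m$, $\Omega_m$ and $n^{-1}X^TX$ lie in $[1/R,R]$ for a constant $R$.

(C3) $\rho/r\to\infty$.

(C4) $h=\max_i\|x_i\|^2/n\to0$.

(D5) For some fixed $\delta>0$, $\mu h^{\delta/2}\to0$, where $\mu=\sup_{\|v\|=1}E|v^T\epsilon_1|^{2+\delta}$.

(D6) $P_\lambda(\rho)/\rho^2\to0$.

(D7) $\sqrt{ns}\,P_\lambda'(\rho/2)\to0$.

(D8) $P_\lambda'(Mr)/r\to\infty$ for every fixed $M>0$.

Conditions (C4) and (D5) are used only in the central limit theorem. Conditions (D6) and (D7) make the penalty small and flat at the scale of the signal, and (D8) makes it steep at the scale of the noise.

The SCAD penalty with fixed $a>2$ has $P_\lambda'=\lambda$ on $(0,\lambda]$, $P_\lambda'=0$ on $[a\lambda,\infty)$, and $P_\lambda\le(a+1)\lambda^2/2$. It therefore satisfies (D6)–(D8) whenever $\lambda/r\to\infty$ and $\lambda/\rho\to0$. Under (C3), $\lambda=\sqrt{r\rho}$ is such a choice.

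**Theorem 1.** *Suppose that* (C1)–(C3) *and* (D6)–(D8) *hold.*

(a) (*Consistency*) *The function $Q$ has a global minimizer. For each $c>0$ there is a constant $M$ such that*
$$
\liminf_{n\to\infty}\Pr\big[\text{every global minimizer }\hat\beta\text{ satisfies }\|\hat\beta-\beta^*\|<Mr\big]>1-c .
$$
*In particular, $Q$ has a $\sqrt{p/n}$-consistent local minimizer.*

(b) (*Sparsistency*) *For each fixed $M>0$,*
$$
\Pr\big[\text{some local minimizer }\hat\beta\text{ has }\|\hat\beta-\beta^*\|\le Mr\text{ and }\hat\beta_{A^c}\ne0\big]\to0 .
$$

(c) (*Asymptotic normality*) *Any sequence $\hat\beta$ of global minimizers satisfies*
$$
\Pr\big[\{j:\hat\beta_j\neq0\}=A\big]\to1,\qquad \sqrt n\,\|\hat\beta_A-\tilde\beta_A\|\xrightarrow{P}0. \tag{3.1}
$$
*Suppose also that* (C4) *and* (D5) *hold. If $q$ is fixed and $B=B_n$ are nonrandom $q\times s$ matrices with $BB^T\to G$, then*
$$
B\check\Upsilon^{-1/2}(\hat\beta_A-\beta_A^*)\xrightarrow{D}N(0,G). \tag{3.2}
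$$
*The choice $\Lambda=\Omega$ is the most efficient: $\check\Upsilon\succeq\Upsilon$ for every $\Lambda$, with equality at $\Lambda=\Omega$.*

Up to (3.1), the proof uses $\Lambda_m$ only through its eigenvalue bounds. This gives an extension to estimated precision matrices.

**Corollary 1.** *Assume the conditions of Theorem 1, but let $\Lambda_m$ be a data-dependent positive definite matrix whose eigenvalues lie in $[1/R,R]$ with probability tending to one. Then* (a), (b) *and* (3.1) *still hold. If also* (C4) *and* (D5) *hold and $\sqrt p\,\|\Lambda_m-\Omega_m\|\xrightarrow{P}0$, then* (3.2) *holds with $\Upsilon$ in place of $\check\Upsilon$.*

### 3.2. Relation to the original conditions

Besides (C1)–(C4) and the shape of the penalty, SDL assume the following. We read their moment condition with $\delta>0$ and with a bound uniform in $n$, as is automatic for a fixed error distribution.

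(C5) $\max_jE|\epsilon_{1j}|^{2+\delta}=O(1)$.

(C6) $\lim_{t\to\infty}P_\lambda(t)\le1/n$.

(C7) $P_\lambda'(t_n)=o(1/\sqrt{np})$ for every sequence with $t_n/r\to\infty$.

(C8) $\sqrt{n/\max(p,k_n)}\,P_\lambda'(t_n)\to\infty$ for every positive sequence $t_n=O(r)$, where $p/k_n^{(2+\delta)/2}\to0$.

**Proposition 1.**

(i) *Under* (C3), *conditions* (C6), (C7) *and* (C8) *imply* (D6), (D7) *and* (D8), *respectively. Condition* (C5) *implies* (D5) *provided that*
$$
m^{1+\delta/2}h^{\delta/2}\to0. \tag{3.3}
$$
*For bounded $m$,* (3.3) *is the same as* (C4).

(ii) *Condition* (C8) *is incompatible with* (C6), *and also with* (C7).

(iii) *For each $\delta>0$ there is a model with the SCAD penalty that satisfies* (C1)–(C5) *and* (D6)–(D8), *has $m^{1+\delta/2}h^{\delta/2}\to1$, and in which no sequence of local minimizers satisfies* (3.2) *for a suitable $B$.*

By (i), Theorem 1 yields every assertion of SDL's theorem except the normal limit when $m$ grows so fast that (3.3) fails. In that case the printed statement is true by (ii), but only vacuously. By (iii), it is false under the repaired penalty conditions, so some further hypothesis is unavoidable there. If the moment bound (C5) holds along all unit directions, rather than only along the coordinates, then (C4) implies (D5) and no restriction on $m$ beyond (C1) is needed.

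## 4. Discussion

The argument separates the two sources of difficulty in the problem. Selection is a deterministic consequence of the size of the ordinary least squares error, and needs only finite variances. Normality is a property of the linear oracle estimator alone: by (3.1) and the bound (A.5) below, (3.2) holds for $\hat\beta$ exactly when it holds for $\tilde\beta$.

Our subject has been Theorem 1 of SDL. We have not reproved their results on estimating the precision matrix, on BIC, or on the case $p>n$. In particular, the rate required of $\Lambda_m$ in Corollary 1 is an assumption, and we do not derive it for their two-stage procedure.

## Appendix: Proofs

### A.1. A deterministic lemma

Put
$$
K=R^2,\qquad H=n^{-1}X^T\Lambda X,\qquad b=(X^TX)^{-1}X^TY,\qquad e=b-\beta^* .
$$
By (C2), the eigenvalues of $H$, and hence those of $H_{AA}$, lie in $[1/K,K]$. Since $X^T\Lambda=(I_{p_0}\otimes\Lambda_m)X^T$, we have $X^T\Lambda(Y-Xb)=0$. Therefore
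$$
Q(\beta)=\text{constant}+(\beta-b)^TH(\beta-b)+2\sum_jP_\lambda(|\beta_j|), \tag{A.1}
$$
and the normal equations of the oracle estimator read $[H(\tilde\beta-b)]_A=0$.

**Lemma 1.** *Let $\eta=P_\lambda(\rho)/\rho^2$ and $d=\sqrt s\,P_\lambda'(\rho/2)$.*

(i) *If $\eta\le1/(16K)$ and $Q(\beta)\le Q(\beta^*)$, then $\|\beta-\beta^*\|\le4K(K\|e\|+d)$.*

(ii) *Let $0<t\le\rho/2$ satisfy $K(t+\|e\|)<P_\lambda'(t)$. Then every local minimizer $\hat\beta$ with $\|\hat\beta-\beta^*\|\le t$ has support $A$ and satisfies $\|\hat\beta_A-\tilde\beta_A\|\le Kd$.*

**Proof.** (i) Let $u=\beta-\beta^*$. For $j\in A$,
$$
P_\lambda(|\beta_j^*|)-P_\lambda(|\beta_j|)\le P_\lambda'(\rho/2)|u_j|+4\eta u_j^2. \tag{A.2}
$$
If $|\beta_j|\ge\rho/2$, the first term on the right suffices, since $0\le P_\lambda'\le P_\lambda'(\rho/2)$ on $[\rho/2,\infty)$. Otherwise $|\beta_j^*|\le2|u_j|$, and the second term suffices, since $P_\lambda(t)/t^2$ is nonincreasing and so $P_\lambda(|\beta_j^*|)\le\eta|\beta_j^*|^2$.

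For $j\notin A$ the left side of (A.2) is at most zero. Summing over $j$ and using (A.1) and the Cauchy–Schwarz inequality,
$$
0\ge Q(\beta)-Q(\beta^*)\ge u^THu-2u^THe-2d\|u\|-8\eta\|u\|^2\ge\frac{\|u\|^2}{2K}-2(K\|e\|+d)\|u\| .
$$
This proves (i).

(ii) Whenever $\hat\beta_j\ne0$, the partial derivative of (A.1) in $\beta_j$ exists and vanishes at $\hat\beta$, so
$$
\big|[H(\hat\beta-b)]_j\big|=P_\lambda'(|\hat\beta_j|). \tag{A.3}
$$
The left side is at most $K(t+\|e\|)<P_\lambda'(t)$, which forces $|\hat\beta_j|>t$. Hence $\hat\beta_j=0$ for all $j\notin A$.

For $j\in A$ we have $|\hat\beta_j|\ge\rho-t\ge\rho/2$. Thus the support is $A$, and (A.3) gives $\|[H(\hat\beta-b)]_A\|\le d$. Subtracting the normal equations of $\tilde\beta$ gives $\|H_{AA}(\hat\beta_A-\tilde\beta_A)\|\le d$, and (ii) follows. ∎

### A.2. Proof of Theorem 1

The only probability bound needed for selection is
$$
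E\|e\|^2\le R\operatorname{tr}\{(X^TX)^{-1}\}\le Kr^2,\qquad\text{so that}\qquad\|e\|=O_P(r). \tag{A.4}
$$
By (D6) and (D7), $\eta\to0$ and $d=o(n^{-1/2})=o(r)$.

**(a)** The function (A.1) is lower semicontinuous and tends to infinity with $\|\beta\|$, so it attains its minimum. (A minimizer can be chosen measurably; see Rockafellar and Wets (1998, Theorem 14.37).) For large $n$, Lemma 1(i) places every global minimizer within $4K(K\|e\|+d)=O_P(r)$ of $\beta^*$.

**(b)** Fix $M$ and take $t=Mr$. By (C3), $t\le\rho/2$ for large $n$. By (A.4) and (D8), $K(t+\|e\|)<P_\lambda'(t)$ with probability tending to one. Now apply Lemma 1(ii).

**(c)** Given $c>0$, take $M$ from (a) and apply Lemma 1(ii) as in (b). With probability exceeding $1-c$ for all large $n$, $\hat\beta$ has support $A$ and $\|\hat\beta_A-\tilde\beta_A\|\le Kd=o(n^{-1/2})$. As $c$ is arbitrary, (3.1) follows.

Efficiency is the identity of Aitken (1935). With $W_0=\Upsilon X_A^T\Omega$, the relation $WX_A=I$ gives $W\Sigma W_0^T=W_0\Sigma W_0^T=\Upsilon$. Hence
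$$
\check\Upsilon-\Upsilon=(W-W_0)\Sigma(W-W_0)^T\succeq0,
$$
with equality when $\Lambda=\Omega$. Since $\Upsilon\succeq I/(nK)$ by (C2), we also get
$$
\|\check\Upsilon^{-1/2}\|\le\sqrt{nK}. \tag{A.5}
$$
By (3.1) and (A.5), it is enough to prove (3.2) for $\tilde\beta$.

We use Lyapunov's theorem (Billingsley (1995, Theorem 27.3)): if centered variables $Z_{ni}$ are independent within rows, $\sum_iEZ_{ni}^2\to\sigma^2$ and $\sum_iE|Z_{ni}|^{2+\delta}\to0$, then $\sum_iZ_{ni}\xrightarrow{D}N(0,\sigma^2)$. The case $\sigma=0$ is Chebyshev's inequality.

Fix $z\in\mathbb R^q$, and let $X_{A,i}$ consist of the columns of $X_i$ indexed by $A$. Since $\tilde\beta_A-\beta_A^*=W\epsilon$,
$$
z^TB\check\Upsilon^{-1/2}(\tilde\beta_A-\beta_A^*)=\sum_iw_i^T\epsilon_i,\qquad w_i=\Lambda_mX_{A,i}(nH_{AA})^{-1}\check\Upsilon^{-1/2}B^Tz .
$$
This sum has variance $\|B^Tz\|^2\to z^TGz$, so $\sum_i\|w_i\|^2\le R\|B^Tz\|^2=O(1)$. Also $\|X_{A,i}\|\le\|x_i\|$ and (A.5) give $\max_i\|w_i\|=O(\sqrt h)$. Therefore
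$$
\sum_iE|w_i^T\epsilon_i|^{2+\delta}\le\mu\max_i\|w_i\|^{\delta}\sum_i\|w_i\|^2=O(\mu h^{\delta/2})\to0 .
$$
Lyapunov's theorem and the Cramér–Wold device give (3.2). ∎

### A.3. Proof of Corollary 1

Lemma 1 holds for each realization of $\Lambda_m$ that obeys the eigenvalue bounds, and $e$ does not involve $\Lambda_m$. The proofs of (a), (b) and (3.1) thus apply unchanged.

Let $H^0$ and $\tilde\beta^0$ denote $H$ and $\tilde\beta$ computed with $\Omega$. The two sets of normal equations give
$$
H_{AA}(\tilde\beta_A-\tilde\beta^0_A)=[(H-H^0)(b-\tilde\beta^0)]_A .
$$
Here $\|H-H^0\|\le R\|\Lambda_m-\Omega_m\|$. Also $\|b-\tilde\beta^0\|\le K\|e\|$, because $\tilde\beta^0$ is at least as close to $b$ as $\beta^*$ is in the norm defined by $H^0$. Hence
$$
\sqrt n\,\|\tilde\beta_A-\tilde\beta_A^0\|=O_P\big(\sqrt p\,\|\Lambda_m-\Omega_m\|\big)\xrightarrow{P}0 .
$$
The claim follows from (3.1), the bound $\|\Upsilon^{-1/2}\|\le\sqrt{nK}$, and the normal limit for $\tilde\beta^0$ proved in Section A.2. ∎

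### A.4. Proof of Proposition 1

(i) Under (C6), $P_\lambda(\rho)/\rho^2\le1/(n\rho^2)\le(r/\rho)^2\to0$. For (D7), take $t_n=\rho/2$ in (C7) and use $s\le p$. For (D8), take $t_n=Mr$ in (C8) and use $\sqrt{n/\max(p,k_n)}\le1/r$. Finally, a unit vector in $\mathbb R^m$ has $\ell_1$ norm at most $\sqrt m$, so Minkowski's inequality gives
$$
\mu\le m^{1+\delta/2}\max_jE|\epsilon_{1j}|^{2+\delta}.
$$

(ii) Condition (C8) implies (D8). Under (C6), concavity gives $rP_\lambda'(r)\le P_\lambda(r)\le1/n$. Thus $P_\lambda'(r)/r\le1/p$, contrary to (D8).

Next, under (D8) we can let $M_n\to\infty$ so slowly that $P_\lambda'(M_nr)\ge r$ for large $n$. Condition (C7) would give $P_\lambda'(M_nr)=o(r/p)$, a contradiction.

(iii) We place a rare large error along the diagonal direction. This device is known from high-dimensional central limit theory, and the same dimension threshold appears in Zhilova (2026, Proposition 9.4).

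Take $p_0=1$, $x_i=1$, $m=\lceil n^{\delta/(2+\delta)}\rceil$, $\beta^*=(1,\dots,1)^T$ and $\Lambda_m=I_m$. Use SCAD with $a=3.7$ and $\lambda=\sqrt r$. With $v=m^{-1/2}(1,\dots,1)^T$, let
$$
\epsilon_i=(I_m-vv^T)g_i+\xi_iv .
$$
Here $g_i\sim N(0,I_m)$, and $\xi_i$ is independent of $g_i$, equal to each of $\pm\sqrt n$ with probability $1/(2n)$, and zero otherwise.

Then $\Sigma_m=I_m$ and $h=1/n$, so $m^{1+\delta/2}h^{\delta/2}\to1$. Each coordinate of $\epsilon_i$ is a centered normal variable of variance at most one plus $\xi_i/\sqrt m$, and
$$
E|\xi_i/\sqrt m|^{2+\delta}=n^{\delta/2}/m^{1+\delta/2}\le1 .
$$
Thus (C1)–(C5) hold, and (D6)–(D8) hold by the remark on SCAD in Section 3.1.

In this model $H=I$. The derivative of $t^2/2+P_\lambda(|t|)$ jumps upward at zero and elsewhere has slope at least $1-1/(a-1)>0$. Hence $Q$ is strictly convex, and its only local minimizer is the global one, $\hat\beta$. Take $B=v^T$, so that $G=1$. Since $\check\Upsilon=I/n$ and $\tilde\beta$ is the sample mean, (3.1) gives
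$$
B\check\Upsilon^{-1/2}(\hat\beta-\beta^*)=n^{-1/2}\sum_i\xi_i+o_P(1).
$$
The first term on the right is integer-valued, so the limit cannot be $N(0,1)$. ∎
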